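# Average Sensitivity of Euclidean $k$-Clustering with Large Powers

Claude

*Autonomous unpublished manuscript*

## Abstract

Euclidean $(k,\ell)$-clustering asks for $k$ centers for $n$ points in $\mathbb{R}^d$, where each point pays the $\ell$-th power of its distance to the nearest center. The average sensitivity of an algorithm is the expected total variation distance by which its output moves when a random input point is deleted. The known bounds for approximation schemes are at least exponential in $\ell$, and we ask whether this is inherent. The answer depends on the number of centers. For every fixed $k$, once $\ell/\log(\ell/\epsilon)$ is large enough, the optimal average sensitivity of a $(1+\epsilon)$-approximation algorithm is

$$\frac1n\exp\left(\Theta\left(\ell^{\,1-\frac1{2k-1}}\log^{\frac1{2k-1}}\frac{\ell}{\epsilon}\right)\right).$$

For fixed $\epsilon$, this is polynomial in $\ell$ when $k=1$, and superpolynomial but subexponential when $k\ge2$. The upper bound is independent of $d$ and lies below the barrier for coreset-based analyses. We also show that exponential dependence is necessary for $k=\lceil\ln\ell\rceil$.

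## 1 Introduction

In *Euclidean $(k,\ell)$-clustering*, the input is a multiset $X$ of $n$ points in $\mathbb{R}^d$. We look for $k$ centers $Z\subseteq\mathbb{R}^d$ minimizing

$$\mathrm{cost}_Z(X):=\sum_{x\in X}\mathrm{cost}_Z(x),\qquad \mathrm{cost}_Z(x):=\mathrm{dist}(x,Z)^\ell .$$

We write $\mathrm{opt}(X)$, or just $\mathrm{opt}$, for the minimum. The power $\ell$ controls how much distant points matter: $\ell=1$ gives $k$-median, $\ell=2$ gives $k$-means, and $\ell\to\infty$ leads to $k$-center.

Let $X-x$ denote $X$ with one copy of $x$ removed. The *average sensitivity* [15, 16] of a randomized algorithm $\mathcal A$ on $X$ is

$$\beta(\mathcal A,X):=\frac1n\sum_{x\in X}d_{\mathrm{TV}}\big(\mathcal A(X),\mathcal A(X-x)\big).$$

Yoshida and Ito [16] proved that $D^\ell$-SAMPLING, a coarse approximation algorithm, has average sensitivity $O(k/n)$ for every $\ell$. Their bound for $(1+\epsilon)$-approximation is $\mathrm{poly}(d,k,2^\ell,1/\epsilon)/n$, while their lower bound $\Omega(k/n)$ does not involve $\ell$. Does a large power really make accurate clustering unstable, and if so, by how much?

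### 1.1 Our contributions

Consider algorithms that, on every input in every dimension, output a $(1+\epsilon)$-approximation with probability at least $2/3$. Let $\beta^*(k,\ell,\epsilon)$ be the infimum of $\sup_X |X|\cdot\beta(\mathcal A,X)$ over these algorithms. Throughout, $\ell\ge3$, $0<\epsilon\le1$, and

$$L:=\ln\frac\ell\epsilon,\qquad T:=\ell^{\,1-\frac1{2k-1}}L^{\frac1{2k-1}}.$$

**Theorem 1.1.** *For every $k\ge1$, there is a constant $C_k$ such that, whenever $\ell\ge C_kL$,*

$$\ln\beta^*(k,\ell,\epsilon)=\Theta_k(T).$$

For fixed $\epsilon$, the order of $\ln\beta^*$ is thus $\log\ell$ for one center, $\ell^{2/3}\log^{1/3}\ell$ for two, and $\ell^{4/5}\log^{1/5}\ell$ for three.

**Algorithms with subexponential average sensitivity** We first prove a geometric statement (Section 2). Suppose we have $e^{CT}$ solutions, each of which is good once a few points are ignored, and no point is ignored twice. Then we can merge them, without reading the input, into a solution that is good on all points. We then generate such solutions with low average sensitivity (Section 3).

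**Lower bounds** We construct inputs with $e^{\Omega(T)}$ points whose deletions lead to mutually incompatible solutions (Section 4). For $k=\lceil\ln\ell\rceil$, the construction gives $e^{\Omega(\ell)}$ such points in dimension $O(\ell)$. Hence the term $2^\ell$ in the bound of [16] cannot be replaced by $2^{o(\ell)}$ uniformly in $k$.

The following intuition for $k\ge2$ underlies both proofs. Two centers can encode $e^T$ near-optimal alternatives by displacements of relative length $\sqrt{L/T}$. Each further center can amplify a displacement by a factor $\ell/T$. A single point can rule out one alternative once the displacement reaches $T/\ell$. Our value of $T$ is the solution of

$$\sqrt{L/T}\cdot(\ell/T)^{k-2}=T/\ell. \tag{1}$$

### 1.2 Related work

**Average sensitivity and coresets** The approximation scheme of [16] solves the problem on a stable coreset. Dong and Yoshida [7] removed the dependence on $d$, at the price of factors $(\ell/\epsilon)^{O(\ell)}$; see also [14]. Recent coreset bounds, such as [4, 8], concern fixed powers.

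Huang and Vishnoi [9] showed that a $0.01$-coreset may need $\Omega(k\min\{2^{\ell/20},d\})$ points. A procedure that outputs $m$ distinct input points has average sensitivity at least $m/n$ on inputs without repetitions. So stable coresets cannot give a dimension-free bound of $2^{o(\ell)}/n$. We are not aware of an earlier subexponential upper bound, or of a lower bound on $\beta^*$ that grows with $\ell$.

**Techniques** We use the exponential mechanism [13], previously applied to average sensitivity in [11, 12, 15], and a randomized scale parameter as in [11]. Accumulating the points on which earlier solutions failed is an idea of Clarkson [6]. Our candidate centers are sample averages [10], with some samples replaced by rough centers as in [5]. The merging procedure is inspired by spread families [1] and the enclosing-ball arguments of [3].

## 2 Merging solutions

In this section and the next, $k$ is fixed, $O(\cdot)$ hides constants depending only on $k$, and $\ell/L$ is sufficiently large. Consequently $L\le T$, and $L$ and $\ell/T$ are also large. We put $\eta:=e^{-2L}=(\epsilon/\ell)^2$ and $R:=\lceil e^{CT}\rceil$, where $C$ is a sufficiently large constant depending on $k$. We prove the following.

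**Theorem 2.1.** *Let $Z_t=(z_{t,1},\dots,z_{t,k})$, $t\in[R]$, be solutions whose centers all lie within distance $2$ of a set of $k$ points. Let $K_1,\dots,K_R\subseteq X$ be pairwise disjoint, and suppose $\mathrm{cost}_{Z_t}(X\setminus K_t)\le Q\le1$ for every $t$. Then the output $Z$ of Algorithm 1 satisfies*

$$\mathbf E\,\mathrm{cost}_Z(X)\le(1+O(\eta))Q+10^{-\ell}\sum_t|K_t|.$$

Define thresholds

$$s_0:=1000\sqrt{L/T},\qquad s_1:=10s_0,\qquad s_j:=\frac{1000\,\ell}{T}s_{j-1}\quad(2\le j\le k).$$

By (1), $s_{k-1}=O(T/\ell)$ when $k\ge2$. We also use the convex decreasing function

$$\Psi(w):=T\sum_{j=0}^k\frac{s_j^2}{s_j^2+w}\qquad(w\ge0).$$

---

**Algorithm 1:** MERGE$(Z_1,\dots,Z_R)$

1. For nonempty $I\subseteq[R]$, let $c_i(I)$ and $w_i(I)$ be the center and squared radius of the smallest ball containing $\{z_{t,i}:t\in I\}$. Among the sets with all $w_i(I)\le4$, choose $I$ maximizing $\ln|I|+\sum_i\Psi(w_i(I))$. Write $c_i,w_i$ for its parameters.
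2. Let $j\in\{0,\dots,k\}$ be least such that at most $j$ indices $i$ have $w_i\le s_j^2$. Call these indices *small* and the others *large*.
3. Let $I^*$ consist of the $t\in I$ with $\|z_{t,i}-c_{i'}\|^2>3w_i/4$ for all large $i$ and all $i'\in[k]$. Draw $t$ uniformly from $I^*$.
4. For each large $i$, output $c_i$. For each small $i$, output $z_{t,i}$ if $j\ge2$, and the average of $z_{t',i}$ over $t'\in I^*$ if $j=1$.

---

Put $s:=s_j$ and $\lambda:=s_{j-1}$, with $\lambda:=0$ if $j=0$. By the minimality of $j$, exactly $j$ indices are small, and they satisfy $w_i\le\lambda^2$. Large indices satisfy $w_i>s^2$, and $\lambda\le s/10$. Probabilities in this section refer to $t$, and we abbreviate $z_i:=z_{t,i}$.

We first record what the choice of $I$ provides.

**Lemma 2.2.** *We have $|I^*|\ge\frac12Rk^{-k}e^{-k(k+1)T}$. Moreover, for every unit vector $u$ and every $h>0$,*

$$\Pr[\langle u,z_i-c_i\rangle\ge h]\le2\exp\left(-\frac{Ts^2h^2}{4w_i^2}\right)\quad\text{if $i$ is large}, \tag{2}$$

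$$\mathbf E\exp\left(\frac{T\langle u,z_i-c_i\rangle^2}{8\lambda^2}\right)\le5\quad\text{if $i$ is small}. \tag{3}$$

*Proof.* By the pigeonhole principle, some set of size at least $Rk^{-k}$ is admissible in Line 1. Since $0\le\Psi\le(k+1)T$, we get $|I|\ge Rk^{-k}e^{-k(k+1)T}$.

Let $\theta_i:=-\Psi'(w_i)$. Keeping one term of this derivative shows that $\theta_i\ge T/(4\lambda^2)$ for small $i$, and $\theta_i\ge Ts^2/(4w_i^2)$ for large $i$.

Suppose the $i$-th centers indexed by a nonempty $I'\subseteq I$ lie in a ball of squared radius $w_i-\delta$. Passing to $I'$ increases none of the radii. The maximality of $I$ and the convexity of $\Psi$ therefore give

$$|I'|/|I|\le e^{\Psi(w_i)-\Psi(w_i-\delta)}\le e^{-\theta_i\delta}. \tag{4}$$

Apply (4) with $\delta=w_i/4$, and recall that $w_i\le4$ and $Ts^2\ge10^6L$. Line 3 discards at most a fraction $k^2e^{-Ts^2/64}\le1/2$ of $I$.

Next, $\langle u,z_i-c_i\rangle\ge h$ implies $\|z_i-c_i-hu\|^2\le w_i-h^2$. By (4), this event has probability at most $2e^{-\theta_ih^2}$, which proves (2). It also shows that the random variable in (3) exceeds $y>1$ with probability at most $4/y^2$. Integrating gives (3). $\square$

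Let $c_i':=c_i$, except that when $j=1$ and $i$ is small, $c_i'$ is the average from Line 4. Then $\|c_i'-c_i\|\le\lambda$ and $\|z_i-c_i'\|\le4$ for every $i$. Fix $x\in X$, and put

$$\rho_i:=\|x-c_i'\|,\qquad r:=\min_i\rho_i,\qquad H:=Ts^2/r^2.$$

Some $t\in I^*$ has $x\notin K_t$, and hence $\mathrm{dist}(x,Z_t)\le1$. Thus $r\le5$ and $H\ge40000L$, where $H=\infty$ if $r=0$. In particular,

$$e^{-H/5000}\le\eta^4. \tag{5}$$

The next lemma says that replacing $z_i$ by $c_i$ for a large index rarely hurts $x$.

**Lemma 2.3.** *Let $\mathcal E$ be the event that some large $i$ satisfies*

$$\|x-z_i\|<\min\left\{\sqrt{\rho_i^2+w_i/4},\ r+\sqrt{w_i}/4\right\}.$$

*If $r\le s/4$, then $\mathcal E$ is empty. Otherwise, $\Pr[\mathcal E]\le2ke^{-H/2304}$.*

*Proof.* Suppose the inequality holds for $i$ and some $t\in I^*$. Let $i'$ attain $r$. By Line 3,

$$\sqrt{3w_i/4}<\|z_i-c_{i'}\|\le(r+\sqrt{w_i}/4)+r+\lambda.$$

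As $\lambda\le\sqrt{w_i}/10$, this gives $r>\sqrt{w_i}/4>s/4$. It follows that $\rho_i\le\|x-z_i\|+\sqrt{w_i}\le6r$. Using Line 3 again,

$$2\langle x-c_i,z_i-c_i\rangle=\rho_i^2+\|z_i-c_i\|^2-\|x-z_i\|^2>w_i/2.$$

So $z_i-c_i$ has component at least $w_i/(24r)$ in the fixed direction of $x-c_i$. Apply (2) and a union bound over $i$. $\square$

Call $x$ *marked* if it belongs to some $K_t$. Define the random variables

$$Y:=\mathrm{dist}(x,Z),\qquad D:=\mathrm{dist}(x,Z_t)\cdot\mathbf 1[x\notin K_t].$$

**Lemma 2.4.** *If $x$ is marked and $r<1/20$, then $Y\le1/10$. In every other case, $\mathbf E\,Y^\ell\le(1+O(\eta))\,\mathbf E\,D^\ell$.*

*Proof.* If $j\le1$, then $Y=r$. If $j\ge2$, then $|Y-r|\le\lambda\le s_{k-1}=O(T/\ell)$, and so $\lambda\le1/40$. This proves the first statement. From now on, $x$ is unmarked or $r\ge1/20$.

*Case $j\ge2$.* Outside $\mathcal E$, every large $i$ has $\|x-z_i\|\ge\min\{\rho_i,r+\lambda\}\ge Y$. The centers with small indices are common to $Z$ and $Z_t$. Hence $D\ge Y$ unless $\mathcal E$ occurs or $x\in K_t$. We show that each of these two events carries an $O(\eta)$ fraction of $\mathbf E\,Y^\ell$.

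The event $x\in K_t$ holds for at most one $t$, and only if $r\ge1/20$. Its fraction is at most

$$\frac1{|I^*|}\left(\frac{r+\lambda}{r-\lambda}\right)^\ell\le\frac{e^{O(T)}}{|I^*|}\le\eta$$

for large enough $C$.

For $\mathcal E$, we may assume $r>s/4$. Write $x-c_i=\rho_iu_i$ with $\|u_i\|=1$, and let $\xi$ be the maximum of $|\langle u_i,z_i-c_i\rangle|$ over small $i$. Then $\xi\le\lambda\le r/2$, and

$$re^{-2\xi/r}\le r-\xi\le Y\le\sqrt{r^2+2r\xi+\lambda^2}.$$

Since $\lambda=sT/(1000\ell)$, we have $\ell\lambda^2/r^2\le\ell^2\lambda^2/(Tr^2)=H/10^6$. The AM–GM inequality gives

$$\frac{2\ell\xi}{r}\le\frac{T\xi^2}{8\lambda^2}+\frac{8H}{10^6}.$$

By (3), $\mathbf E\,e^{2\ell\xi/r}\le5ke^{8H/10^6}$. Using Jensen's inequality for the second bound, we obtain

$$\mathbf E\,Y^{2\ell}\le5k\,r^{2\ell}e^{9H/10^6},\qquad \mathbf E\,Y^\ell\ge\frac{r^\ell e^{-8H/10^6}}{5k}.$$

The Cauchy–Schwarz inequality and Lemma 2.3 now yield

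$$\frac{\mathbf E[Y^\ell\mathbf 1_{\mathcal E}]}{\mathbf E\,Y^\ell}\le O(1)\exp\left(\frac{12.5H}{10^6}-\frac H{4608}\right)=O(e^{-H/5000}),$$

and (5) completes this case.

*Case $j\le1$.* Put $\Delta:=s/4$ if $r\le s/4$, and $\Delta:=s^2/(16r)$ otherwise. Then $r+\Delta\le\min\{\sqrt{r^2+s^2/4},\,r+s/4\}$. So outside $\mathcal E$, every large $i$ has $\|x-z_i\|\ge r+\Delta$.

If $j=0$, put $\zeta:=0$. If $j=1$, let $i$ be the small index, write $x-c_i'=\rho_iu$ with $\|u\|=1$, and put $\zeta:=\langle u,c_i'-z_i\rangle$, so that $\|x-z_i\|\ge r+\zeta$. In both cases, $\mathbf E\,\zeta=0$ and $|\zeta|\le\min\{s/5,4\}$. Moreover, $D\ge r+\zeta$ outside the three events

$$\mathcal E,\qquad \{\zeta>\Delta\},\qquad \{x\in K_t\}.$$

If $r\le s/4$, the first two events are empty. If $r>s/4$, then $r+|\zeta|\le2r$, and both have probability $O(\eta^2)$. For $\mathcal E$, this is Lemma 2.3 and (5). For the second event, we may assume $j=1$. Then $\zeta$ is the centered version of $\langle u,c_i-z_i\rangle$, so (3) and convexity give $\mathbf E\exp(T\zeta^2/(32\lambda^2))\le5$. As $\lambda=s/10$, Markov's inequality gives $\Pr[\zeta>\Delta]\le5e^{-H/100}$.

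If the third event is nonempty, then $r\ge1/20$ and $r+|\zeta|\le81r$. Its probability is at most $1/|I^*|\le\eta^2$.

Altogether, $\mathbf E\,D\ge\mathbf E[r+\zeta]-O(\eta^2)r=(1-O(\eta^2))r$. Since $\ell\eta\le1$, Jensen's inequality gives $\mathbf E\,D^\ell\ge(1-O(\eta))r^\ell$. $\square$

*Proof of Theorem 2.1.* Sum Lemma 2.4 over $x\in X$. For each $t$, the values $D^\ell$ add up to at most $Q$, and there are $\sum_t|K_t|$ marked points. $\square$

## 3 Approximation with subexponential average sensitivity

In this section, we prove the upper bound of Theorem 1.1 in the following form.

**Theorem 3.1.** *There is an algorithm for Euclidean $(k,\ell)$-clustering that*

- *outputs a $(1+\epsilon)$-approximation with probability $1-O(\epsilon/\ell^2)$,*
- *has average sensitivity $e^{O(T)}/n$ on every input, and*
- *uses $F(k,\ell,\epsilon)\cdot nd$ real operations in expectation, for some function $F$.*

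Section 3.1 introduces the candidate solutions, Section 3.2 describes how we sample from them, and Section 3.3 contains the analysis.

### 3.1 Preliminaries

$D^\ell$-SAMPLING picks its first center uniformly from $X$, and each later center with probability proportional to its current cost. We stop it early if the cost becomes zero.

**Theorem 3.2** ([2]). *The output $A$ of $D^\ell$-SAMPLING satisfies $\mathbf E\,\mathrm{cost}_A(X)\le4^\ell(\ln k+2)\,\mathrm{opt}$.*

Let $A$ be a set of $k$ centers with $\mathrm{cost}_A(X)\le1/2$. Put

$$b:=5^{-\ell},\qquad\gamma:=\eta/\ell,\qquad M:=\lceil2\gamma^{-4}\rceil.$$

Define a measure $\mu$ on the disjoint union $X\sqcup A$ by $\mu(x):=\mathrm{cost}_A(x)$ for $x\in X$, and $\mu(a):=1$ for $a\in A$. Its total mass is at most $k+1$.

A tuple $y\in(X\sqcup A)^{kM}$ consists of $k$ blocks of length $M$. Let $Z(y)$ be the tuple of block averages, where any average farther than $2$ from $A$ is replaced by a fixed point of $A$. The following lemma is proved in Appendix A.

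**Lemma 3.3.** *If $\mathrm{opt}\ge b$, then the tuples $y$ with $\mathrm{cost}_{Z(y)}(X)\le e^{6\eta}\,\mathrm{opt}$ have $\mu^{\otimes kM}$-mass at least $e^{-\Gamma}$, where $\Gamma:=k\ln2+kM\ln(k/(b\gamma^{2\ell}))$.*

### 3.2 Sampling solutions with disjoint exceptions

Let $\mathcal B:=\{1,e^{-\eta},e^{-2\eta},\dots\}\cap[b,1]$ be a set of guesses for the optimum. The *prior mass* of a pair $(y,B)$ with $B\in\mathcal B$ is $\mu^{\otimes kM}(y)$. The total prior mass is at most $W:=(k+1)^{kM}|\mathcal B|$. Set

$$\tau:=\eta^{-1}\big(\Gamma+\ln(WR/\eta)\big)=e^{O(L)}.$$

For a set $P\subseteq X$ of *protected* points, define

$$\Phi_P(y,B):=\tau\ln\frac Bb+\sum_{x\in X}\phi_x,\qquad
\phi_x:=\begin{cases}\tau\,\mathrm{cost}_{Z(y)}(x)/B&\text{if }x\in P,\\ \min\{1,\tau\,\mathrm{cost}_{Z(y)}(x)/B\}&\text{if }x\notin P.\end{cases}$$

Let $\pi_P$ be the distribution proportional to the prior mass times $e^{-\Phi_P}$. If $\Phi_P\le\varphi$ on a set of prior mass at least $p$, then the normalizing constant is at least $pe^{-\varphi}$, and so

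$$\Pr_{\pi_P}[\Phi_P>\varphi+u]\le(W/p)e^{-u}. \tag{6}$$

---

**Algorithm 2:** Clustering with subexponential average sensitivity

1. Compute $A$ by $D^\ell$-SAMPLING. If $\mathrm{cost}_A(X)=0$, return $A$.
2. Draw $\ln U$ uniformly from $\ln(2\,\mathrm{cost}_A(X))+[0,1]$. Use $U^{1/\ell}$ as the unit of length from now on, so that $1/(2e)\le\mathrm{cost}_A(X)\le1/2$.
3. Set $P\leftarrow\emptyset$. For $t=1,\dots,R$:
   - draw $(y,B)$ from $\pi_P$, and set $Z_t\leftarrow Z(y)$;
   - set $K_t\leftarrow\{x\in X\setminus P:\tau\,\mathrm{cost}_{Z_t}(x)>B\}$, and add $K_t$ to $P$.
4. Return MERGE$(Z_1,\dots,Z_R)$.

---

### 3.3 Proof of Theorem 3.1

**Approximation ratio** If $\mathrm{opt}<b$ after rescaling, then $\mathrm{cost}_A(X)/\mathrm{opt}>5^\ell/(2e)$. By Theorem 3.2, this has probability $O((4/5)^\ell)\le\eta$. Assume that $\mathrm{opt}\ge b$.

Some guess $B$ lies in $[\mathrm{opt},e^\eta\,\mathrm{opt}]$. With this guess, every tuple from Lemma 3.3 has $\Phi_P\le\tau(1+\ln(\mathrm{opt}/b)+8\eta)$, whatever $P$ is. By (6) with $u=\tau\eta$, with probability at least $1-\eta$ all $R$ draws satisfy

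$$\tau\ln\frac Bb+\frac{\tau\,\mathrm{cost}_{Z_t}(X\setminus K_t)}B+|K_t|=\Phi_P(y,B)\le\tau\left(1+\ln\frac{\mathrm{opt}}b+9\eta\right).$$

Since $\ln B+c/B\ge1+\ln c$ for all $c>0$, it follows that

$$\mathrm{cost}_{Z_t}(X\setminus K_t)\le e^{9\eta}\,\mathrm{opt}\le1,\qquad |K_t|\le2\tau\ell.$$

The sets $K_t$ are disjoint, so Theorem 2.1 applies. Its additive term is at most $2\tau\ell R\cdot10^{-\ell}\le\eta\,\mathrm{opt}$, because $2\tau\ell R/\eta=e^{O(T)}\le2^\ell$. The expected excess cost over $\mathrm{opt}$ is therefore $O(\eta)\,\mathrm{opt}$. By Markov's inequality, the overall failure probability is $O(\eta/\epsilon)=O(\epsilon/\ell^2)$.

**Average sensitivity** Regard the input points as labeled. We couple the runs on $X$ and $X-x$ maximally, one step at a time, until they differ. It suffices to bound, for each step and each history, the sum over $x$ of the total variation distance of that step.

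In each draw of Line 1, deleting $x$ conditions the distribution on not picking $x$. The distance is the probability of picking $x$, so Line 1 contributes at most $k$.

In Line 2, let $p_x:=\mathrm{cost}_A(x)/\mathrm{cost}_A(X)$. The distance is at most $\min\{1,-\ln(1-p_x)\}\le2p_x$, so this line contributes at most $2$.

Now consider a round of Line 3. If $x\in P$, the runs already differ. Otherwise, deleting $x$ multiplies $\pi_P$ by

$$\mathbf 1[x\text{ does not occur in }y]\cdot e^{\phi_x}/N_x,$$

where the normalizer satisfies $N_x\le1+2\,\mathbf E\,\phi_x$ since $\phi_x\in[0,1]$. Given the same $(y,B)$, the two runs obtain the same $K_t$ unless $\phi_x=1$. The distance is thus at most

$$\Pr[x\text{ occurs in }y]+3\,\mathbf E\,\phi_x,$$

with both terms taken under $\pi_P$. The sum over $x$ is at most $kM+3\,\mathbf E\,\Phi_P$.

To bound $\mathbf E\,\Phi_P$, take $B=1$ and the tuple whose $i$-th block repeats the $i$-th point of $A$. This pair has prior mass $1$ and $\Phi_P\le\tau(\ell\ln5+1/2)$. Integrating (6) gives

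$$\mathbf E\,\Phi_P\le\tau(\ell\ln5+1/2)+\ln W+1\le2\tau\ell.$$

This bound does not require $\mathrm{opt}\ge b$. Line 4 does not read the input, and hence

$$n\,\beta(\mathcal A,X)\le k+2+R(kM+6\tau\ell)=e^{O(T)}.$$

**Running time** We sample from $\pi_P$ by proposing from the normalized prior and accepting with probability $e^{-\Phi_P}$. By the pair just considered, a trial succeeds with probability at least $e^{-2\tau\ell}/W$. MERGE can enumerate the subsets of $[R]$. Neither count depends on $n$ or $d$. $\square$

## 4 Lower bounds

In this section, we complete the proof of Theorem 1.1.

**Theorem 4.1.** *For fixed $k$ and sufficiently large $\ell/L$, we have $\beta^*(k,\ell,\epsilon)\ge e^{\Omega_k(T)}$. Moreover, $\beta^*(\lceil\ln\ell\rceil,\ell,1)\ge e^{\Omega(\ell)}$ for large $\ell$, already in dimension $O(\ell)$.*

Our instances for $k\ge2$ contain repeated points, as does the one in [16], and their size $n$ is determined by $k,\ell,\epsilon$. We use the counting argument of [16, Appendix A] in the following form.

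**Lemma 4.2.** *Suppose $X$ has $N$ points $x$ for which the sets $\mathcal Z_x$ of $(1+\epsilon)$-approximate solutions of $X-x$ are pairwise disjoint. Then $\beta^*\ge2N/3-1$.*

*Proof.* Deleting such a point changes the output distribution by at least $2/3-\Pr[\mathcal A(X)\in\mathcal Z_x]$. The subtracted probabilities add up to at most $1$. $\square$

The main work is in the next lemma.

**Lemma 4.3.** *There is an absolute integer constant $C_0$ with the following property. Let $k\ge2$, $h\ge\max\{C_0,k\}$, and $m\ge C_0h$ be integers, and put $G:=\ell/(C_0h\ln(m/h))$. Suppose that*

$$G\ge C_0,\qquad G^{k-1}\ge\sqrt h,\qquad C_0\,\epsilon\le\frac hm+\frac{\ell h}{m^2}.$$

*Then $\beta^*(k,\ell,\epsilon)\ge(m/h)^{h/5}$, already in dimension $m+2$.*

### 4.1 Construction

In Sections 4.1 and 4.2, $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. Put $\kappa:=C_0^{-1/2}$. Let $e_0,e_1,\dots,e_m,f$ be orthonormal, and for nonempty $S\subseteq[m]$ let $u_S:=|S|^{-1/2}\sum_{i\in S}e_i$.

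**Directions** Let $\mathcal C$ be a maximal family of $h$-subsets of $[m]$ whose pairwise intersections have size at most $h/4$. A random $h$-set meets a given one in more than $h/4$ elements with probability at most $2^h(h/m)^{h/4}$. By maximality,

$$|\mathcal C|\ge2^{-h}(m/h)^{h/4}. \tag{7}$$

Let $\mathcal Y$ consist of two kinds of unit vectors: $u_C$ for each $C\in\mathcal C$, and $\frac12u_S+\frac{\sqrt3}2e_0$ for each $h$-set $S$ that meets every $C\in\mathcal C$ in at most $h/2$ elements. Then $|\mathcal Y|\le\binom mh\le(m/h)^{2h}$, and:

- **(Y1)** Every $h$-set $S$ has some $y\in\mathcal Y$ with $\langle y,u_S\rangle\ge1/2$.
- **(Y2)** If $C\in\mathcal C$ and $y\in\mathcal Y\setminus\{u_C\}$, then $\langle y,u_C\rangle\le1/4$.

**Balls** Put $b_j:=G^{j-2}$ for $j\ge2$, and let $a_2:=6$ and $a_{j+1}:=a_j+21b_{j+1}$. The intended positions of the $j$-th center are

$$p_j(y):=a_jf+3(-1)^jb_jy\qquad(\|y\|=1).$$

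With $r:=7.5\sqrt h$ and $N:=m-h$, we define three kinds of balls, where $2\le j\le k$.

| Ball | Midpoint | Radius |
|---|---|---|
| Vertex ball, $i\in[m]$ | $re_i$ | $\varrho:=r\sqrt{1-1/N}$ |
| Anchor ball $A_j$ | $(a_j+4b_j)f$ | $(5+10\kappa)b_j$ |
| Test ball $B_{j,y}$, $y\in\mathcal Y$ | $q_{j,y}:=(a_j+9b_{j+1})f-12(-1)^jb_{j+1}y$ | $15b_{j+1}+0.9b_j$ |

For a unit vector $y'\perp f$, we have $\|p_j(y')-q_{j,y}\|^2=225b_{j+1}^2+72b_jb_{j+1}\langle y,y'\rangle+9b_j^2$. Hence

$$\|p_j(y')-q_{j,y}\|=15b_{j+1}+\big(2.4\langle y,y'\rangle+o(1)\big)b_j. \tag{8}$$

For $j<k$, the point $p_{j+1}(y)$ lies on the segment from $q_{j,y}$ to the midpoint of $A_{j+1}$. Its distances to the two ends are $15b_{j+1}$ and $5b_{j+1}$.

We also need a fact about nearly tangent balls. Let $v$ lie on a segment $pq$, with $r_1=\|v-p\|$ and $r_2=\|v-q\|$. For every $z$,

$$\|z-v\|^2=\frac{r_2\|z-p\|^2+r_1\|z-q\|^2}{r_1+r_2}-r_1r_2. \tag{9}$$

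So if $\|z-p\|\le(1+o(1))r_1$ and $\|z-q\|\le(1+o(1))r_2$, then $\|z-v\|=o(r_1+r_2)$.

**The input** Since $G^{k-1}\ge\sqrt h$, the balls $B_{k,y}$ have the largest radius, which we call $r_{\max}$. For each ball, with midpoint $p$ and radius $r_p$, we put $\lceil(r_{\max}/r_p)^\ell\rceil$ copies of $p$ into $X$.

We measure costs in units of $r_{\max}^\ell$. A ball then contributes $\omega_p(\mathrm{dist}(p,Z)/r_p)^\ell$ for some $\omega_p\in[1,2]$, and all vertex balls have the same factor $\omega$. For $C\in\mathcal C$, the ball $B_{k,u_C}$ is represented by a single point, which we call $x_C$.

### 4.2 Proof of Lemma 4.3

**A cheap solution for $X-x_C$** Let $z_1$ be the centroid of $\{re_i:i\in[m]\setminus C\}$. Let $z_2:=(1-\kappa)p_2(u_C)$, and let $z_j:=p_j(u_C)$ for $j\ge3$.

The vertices outside $C$ are at distance $\varrho$ from $z_1$, so they contribute at most $\omega N$. For $i\in C$, using $h/N\le2\kappa^2$,

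$$\|z_2-re_i\|^2=r^2-45\kappa(1-\kappa)\le\varrho^2-40\kappa.$$

These vertices contribute at most $2he^{-\kappa\ell/(3h)}$. This is $o(\kappa h)$, since $\ell/h\ge C_0^2\ln(m/h)$.

Every remaining ball other than $B_{k,u_C}$ has a center within $1-1/(80G)$ times its radius from its midpoint:

- For $A_j$, the center $z_j$ is at distance at most $(5+7\kappa)b_j$.
- For $B_{j,y}$ with $y\ne u_C$, the center $z_j$ is at distance at most $15b_{j+1}+0.7b_j$, by (8) and (Y2).
- For $B_{j,u_C}$ with $j<k$, the center $z_{j+1}$ is at distance $15b_{j+1}$.

These balls contribute at most $4k|\mathcal Y|e^{-\ell/(80G)}\le4h(m/h)^{2h-C_0h/80}=o(1)$. Thus every $(1+\epsilon)$-approximate solution of $X-x_C$ has cost at most

$$Q:=(1+\epsilon)\,\omega\,(N+\kappa h/2)\le4m.$$

**Disjointness** Suppose that $Z$ costs at most $Q$ on both $X-x_C$ and $X-x_{C'}$, where $C\ne C'$. Then the vertex balls together contribute at most $Q$, and so does each other ball. Hence every ball contains a center after being *inflated* by the factor $(4m)^{1/\ell}=1+o(1/G)$. We derive a contradiction in three steps.

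*Step 1: one center is near the origin.* On the inflated $A_j$, the $f$-coordinate lies in $[a_j-2b_j,\,a_j+10b_j]$. These intervals are disjoint. We can therefore name the centers so that $z_j$ lies in the inflated $A_j$ for $j\ge2$, and $z_1$ is the remaining one.

Call a vertex *near* if its squared distance to $Z$ is at most $r^2+\kappa$. Any other vertex contributes at least $(1+\kappa/r^2)^{\ell/2}\ge(m/h)^3$, so there are at most $\kappa h/10$ of them. Partition the near vertices into sets $S_1,\dots,S_k$ according to their closest center.

For nonempty $S_j$, put $t_j:=r/\sqrt{|S_j|}$. The mean squared distance from $z_j$ to the vertices in $S_j$ equals

$$\|z_j-t_ju_{S_j}\|^2+r^2-t_j^2. \tag{10}$$

Consequently,

$$\|z_j-t_ju_{S_j}\|^2\le t_j^2+\kappa. \tag{11}$$

The left side is at least $\langle z_j,f\rangle^2$. We have $\langle z_2,f\rangle\ge4$, and $\langle z_j,f\rangle\ge19b_j$ for $j\ge3$. This gives $|S_2|\le4h$ and $\sum_{j\ge3}|S_j|\le\sum_{j\ge3}h/b_j^2\le\kappa h/10$. Thus $|S_1|\ge m/2$, and (11) yields $\|z_1\|=o(1)$.

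*Step 2: the second center is displaced.* Suppose $|S_1|\ge N+\kappa h$. By (10) and Jensen's inequality, $S_1$ contributes at least

$$\omega|S_1|\left(\frac{1-1/|S_1|}{1-1/N}\right)^{\ell/2}\ge\omega\left(N+\frac{\kappa h}2\right)\left(1+\frac{\kappa h}{2m}\right)\left(1+\frac{\kappa\ell h}{2m^2}\right).$$

This exceeds $Q$ by the assumption on $\epsilon$. So $|S_1|<N+\kappa h$, which implies $|S_2|\ge(1-2\kappa)h$ and $t_2\le7.5+o(1)$.

On the other hand, $\|z_2-10f\|\le5+o(1)$. Together with (11), this gives $\sqrt{100+t_2^2}\le t_2+5+o(1)$, and hence $t_2\ge7.5-o(1)$. Therefore $|S_2|=(1\pm o(1))h$, and some $h$-set $S$ satisfies $\|u_S-u_{S_2}\|=o(1)$.

Now $z_2$ is within $7.5+o(1)$ of $7.5u_S$, and within $5+o(1)$ of $10f$. These two points are $12.5$ apart. By (9), $z_2$ is within $o(1)$ of $6f+3u_S=p_2(u_S)$.

*Step 3: the displacement propagates.* By (Y1), choose $y\in\mathcal Y$ with $\langle y,u_S\rangle\ge1/2$. Put $y_2:=u_S$, and $y_j:=y$ for $j\ge3$. Assume that $\|z_j-p_j(y_j)\|=o(b_j)$, as we have shown for $j=2$. The inflated $B_{j,y}$ has radius $15b_{j+1}+(0.9+o(1))b_j$, and it excludes the following centers:

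- The center $z_j$ is at distance at least $15b_{j+1}+(1.2-o(1))b_j$ from $q_{j,y}$, by (8).
- For $i<j$, we have $\|z_i\|=o(b_j)$, whereas $\|q_{j,y}\|\ge\frac35(a_j+9b_{j+1})+\frac45\cdot12b_{j+1}\ge15b_{j+1}+3.6b_j$.
- For $i\ge j+2$, the $f$-coordinate of $z_i$ is at least $a_j+19b_{j+2}$, whereas it is at most $a_j+25b_{j+1}$ on the ball.

If $j<k$, the ball must therefore contain $z_{j+1}$. This center also lies in the inflated $A_{j+1}$, so (9) gives $\|z_{j+1}-p_{j+1}(y)\|=o(b_{j+1})$. This error depends only on the radii of the two balls, so it does not accumulate over $j$. When we reach $j=k$, the inflated $B_{k,y}$ contains no center, a contradiction.

Lemma 4.2 thus applies to the points $x_C$. By (7), $\beta^*\ge\frac23|\mathcal C|-1\ge(m/h)^{h/5}$. $\square$

### 4.3 Proof of Theorem 4.1

First let $k=1$, so that $T=L$. Take $X=\{e_1,\dots,e_m\}$ with $m=\lfloor\frac13\sqrt{\ell/\epsilon}\rfloor$, and let $g_i$ be the centroid of $X-e_i$. By Jensen's inequality,

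$$\mathrm{cost}_{\{z\}}(X-e_i)\ge(m-1)\left(1-\frac1{m-1}+\|z-g_i\|^2\right)^{\ell/2},$$

with equality at $z=g_i$. Every $(1+\epsilon)$-approximate center is therefore within $\sqrt{2\epsilon/\ell}$ of $g_i$. Distinct centroids are at distance $\sqrt2/(m-1)>2\sqrt{2\epsilon/\ell}$. Lemma 4.2 gives $\beta^*\ge2m/3-1=e^{\Omega(L)}$.

Next let $k\ge2$ be fixed. We choose

$$h:=\left\lfloor\frac T{C_0L}\right\rfloor,\qquad q:=\left\lfloor\max\left\{\frac1{C_0\epsilon},\sqrt{\frac\ell{C_0h}}\right\}\right\rfloor,\qquad m:=qh.$$

The condition on $\epsilon$ in Lemma 4.3 holds by the choice of $q$. Since $\ell/(C_0h)\ge\ell L/T\ge\ell^{1/(2k-1)}$, we have $\Omega_k(L)\le\ln q\le L$. Hence $G\ge\ell/T$, and (1) gives $G^{k-1}\ge\sqrt{T/L}\ge\sqrt h$. The remaining conditions hold when $\ell/L$ is large. We conclude that $\ln\beta^*\ge\frac15h\ln q=\Omega_k(T)$.

Finally, for $k=\lceil\ln\ell\rceil$ and $\epsilon=1$, take $h:=\lfloor\ell/C_0^3\rfloor$ and $m:=C_0h$. Then $G\ge C_0$ and $\ell h/m^2\ge C_0$, and the other conditions hold for large $\ell$. Lemma 4.3 gives $\beta^*\ge C_0^{h/5}=e^{\Omega(\ell)}$. $\square$

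## 5 Conclusion

For every fixed number of centers, we have determined how the optimal average sensitivity of $(1+\epsilon)$-approximate clustering grows with $\ell$, up to a constant factor in the exponent. Each additional center raises the order of growth, and logarithmically many centers force it to be exponential.

Our constants depend on $k$, so the exact behavior for $1\ll k\ll\log\ell$ remains open. Also, the function $F$ in Theorem 3.1 is very large. It would be useful to obtain the same sensitivity by an efficient transformation of an arbitrary approximation algorithm.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

[2] D. Arthur and S. Vassilvitskii. k-means++: The advantages of careful seeding. *SODA*, 2007.

[3] M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. *STOC*, 2002.

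[4] N. Bansal, V. Cohen-Addad, M. Prabhu, D. Saulpic, and C. Schwiegelshohn. Sensitivity sampling for $k$-means: Worst case and stability optimal coreset bounds. *FOCS*, 2024.

[5] A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory of Computing Systems*, 2018.

[6] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

[7] J. Dong and Y. Yoshida. A batch-to-online transformation under random-order model. *NeurIPS*, 2023.

[8] J. Hu, L. Huang, J. Li, and B. Xu. Tight coreset bounds for $(k,z)$-clustering in Euclidean and doubling metrics. arXiv:2610.34373, 2026.

[9] L. Huang and N. K. Vishnoi. Coresets for clustering in Euclidean spaces: Importance sampling is nearly optimal. *STOC*, 2020.

[10] M. Inaba, N. Katoh, and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.

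[11] S. Kumabe and Y. Yoshida. Average sensitivity of dynamic programming. *SODA*, 2022.

[12] S. Li, W. He, R. Bai, and P. Peng. Average sensitivity of hierarchical $k$-median clustering. arXiv:2507.10296, 2025.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[14] S. Sakaue and Y. Yoshida. From average sensitivity to small-loss regret bounds under random-order model. arXiv:2602.09457, 2026.

[15] N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. *SODA*, 2021.

[16] Y. Yoshida and S. Ito. Average sensitivity of Euclidean $k$-clustering. *NeurIPS*, 2022.

## A Proof of Lemma 3.3

Fix an optimal clustering. For an empty cluster, we fill the corresponding block with a fixed point of $A$, which has mass $1$. For a nonempty cluster $V$ with center $c$, define $\rho=\rho_V$ by

$$|V|\rho^\ell=\sum_{x\in V}\|x-c\|^\ell+\frac{\mathrm{opt}}k.$$

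Then $\sum_V|V|\rho_V^\ell\le2\,\mathrm{opt}$.

Let $\mathcal K$ be the set of means of distributions on $V$ that give every point probability at most $\gamma^{-\ell}/|V|$. This set is compact and convex. It contains the centroid of $V$, which is within $\rho$ of $c$. Hence the projection $c'$ of $c$ onto $\mathcal K$ satisfies $\|c-c'\|\le\rho$.

Let $V':=\{x\in V:\langle x-c',c-c'\rangle>0\}$. If $|V'|\ge\gamma^\ell|V|$, then the centroid of $V'$ lies in $\mathcal K$, contradicting the projection inequality. So $|V'|<\gamma^\ell|V|$. Every $x\in V\setminus V'$ satisfies $\|x-c'\|\le\|x-c\|$.

Let $\nu$ be a distribution witnessing $c'\in\mathcal K$. Its variance is at most

$$\mathbf E_\nu\|x-c\|^2\le\big(\mathbf E_\nu\|x-c\|^\ell\big)^{2/\ell}\le\rho^2/\gamma^2.$$

Thus the average of $M$ independent samples from $\nu$ is within $\gamma\rho$ of $c'$ with probability at least $1/2$. Replace every sample within distance $\gamma\rho$ of $A$ by its closest point of $A$. This moves the average by at most $\gamma\rho$.

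A point $x$ that is not replaced has $\mu(x)\ge\gamma^\ell\rho^\ell\ge\gamma^\ell b/(k|V|)$, and each point of $A$ has mass $1$. The law of a sample after replacement therefore has density at most $k/(b\gamma^{2\ell})$ with respect to $\mu$. It follows that the blocks whose average $\hat c$ is within $2\gamma\rho$ of $c'$ have $\mu^{\otimes M}$-mass at least $\frac12(b\gamma^{2\ell}/k)^M$. Taking the product over the clusters gives mass at least $e^{-\Gamma}$.

For such a tuple, every $x\in V$ satisfies

$$\|x-\hat c\|\le\|x-c\|+\rho\,\mathbf 1[x\in V']+2\gamma\rho.$$

By Minkowski's inequality, the cost of the block averages is at most

$$\big(\mathrm{opt}^{1/\ell}+3\gamma(2\,\mathrm{opt})^{1/\ell}\big)^\ell\le(1+6\gamma)^\ell\,\mathrm{opt}\le e^{6\eta}\,\mathrm{opt}\le1.$$

Each input point is then within distance $1$ of its closest average, and also within distance $1$ of $A$. That average is not replaced in the definition of $Z(y)$, so the same bound holds for $Z(y)$. $\square$
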